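\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\tnorm}[1]{\| #1 \|_{\mathcal{T}}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\Pn}{\mathbb{P}_n}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]

\title{Learning Rates Separate the Coefficients of\\ Tree Boosted Varying Coefficient Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tree boosted varying coefficient model gives each coefficient its own ensemble, but trains all ensembles on the same residuals. This paper asks whether a smooth coefficient can then be estimated as accurately as if the rougher ones were known. Under $L^2$ loss the answer depends on the learning rates. With optimal trees, a small common learning rate and any prespecified ensemble sizes, even a constant slope inherits the worst case rate of a rough intercept. With learning rates matched to smoothness, one run estimates every coefficient at its own minimax rate, up to logarithms and a second order remainder. We prove this for nearly optimal trees that split on a common grid, a smooth conditional second moment matrix, and H\"older exponents $s_j\le 1$ in a range that depends on the dimension $d$. The range is $s_j<d/4$ for optimal least squares trees, and is unrestricted once small leaves are damped and the ensemble is shrunk. For one coefficient of interest, a data driven stopping rule adapts to its smoothness in the same range, and the other coefficients may be merely bounded if the design is regular enough.
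\end{abstract}

\section{Introduction}
In this paper we study the individual coefficients of a varying coefficient model \citep[VCM:][]{ht93},
\begin{equation}\label{eq:model}
Y=\beta^0(Z)+\sum_{j=1}^p\beta^j(Z)X^j+\epsilon,\qquad Z\in[0,1]^d,
\end{equation}
when they are fitted by gradient boosted trees \citep{friedman01}. \citet{zh19} proposed to grow a separate ensemble for each $\beta^j$ from the $j$-th coordinate of the gradient. They called the method \emph{tree boosted VCM} and proved that it is consistent. As in their work, $X$ holds the \emph{predictive covariates} and $Z$ the \emph{action covariates}.

Such a model is interpreted by plotting one coefficient at a time, so the accuracy of each plot matters. If $\beta^j$ is H\"older with exponent $s_j$ and all other coefficients are known, the minimax rate for estimating it is \citep{stone82}
$$
r_j=n^{-s_j/(2s_j+d)}.
$$
A bound on the prediction error can at best guarantee the slowest of these rates, $r_*=\max_j r_j$. Separate ensembles do not settle the matter. When predictive covariates are correlated, the error of one coefficient enters the gradients of the others, and their trees split on it.

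We show that this contamination is real and that learning rates control it. All results are for $L^2$ loss and exponents $s_j\le1$. The upper bounds concern trees of fixed size that split on a common grid and achieve a fixed fraction of the best gain.
\begin{enumerate}[1.]
\item With optimal trees and a small common learning rate, the worst case error of a constant slope is at least of order $r_*$. Prespecifying a different number of trees for each coefficient does not help (Theorem \ref{thm:lower}).
\item With one learning rate per coefficient, a single run estimates each $\beta^j$ with error $r_j+r_*^2$ up to logarithms, for a suitable grid. This is the oracle rate for all $j$ whenever the exponents are within a factor of two (Theorem \ref{thm:all} and its corollary). The conditional second moments of $X$ must be smooth and nonsingular, but the correlations need not be small.
\item If one coefficient is boosted much more slowly than the rest, the remainder $r_*^2$ is replaced by a product of design and nuisance approximation errors, and the stopping time can be chosen from the data (Theorem \ref{thm:one}).
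\end{enumerate}
For the ordinary additive update our upper bounds need $s_j/d$ to lie below a threshold, which is $1/4$ for optimal least squares trees. Damping small leaves and shrinking the ensemble removes this restriction (Theorem \ref{thm:variants}). The upper bounds also hold when the coefficients are updated in a fixed rotation, a case that the consistency argument of \citet{zh19} left open.

\subsection{Coefficients of Different Smoothness}
The question goes back to \citet{fz99}. They showed that a one step local fit can be suboptimal for a coefficient that is smoother than the others, and repaired it by a second smoothing step. \citet{vm15} obtained componentwise rates for penalized least squares in additive models. Those estimators are linear in the responses or minimize a criterion. Early stopped greedy boosting does neither, so its whole path has to be controlled.

With $p=1$ and binary $X^1$, the slope in (\ref{eq:model}) is a conditional treatment effect. Oracle rates for it are known for estimators that first remove nuisance functions \citep{robinson88,nw21,kennedy23}, and \citet{kbrw24} determined when the pointwise oracle rate is attainable. The contribution here is that boosting performs this adjustment by itself, without a model for $X$ given $Z$, a matrix inverse or a split sample.

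\subsection{Trees and Rates}
\citet{wh14} boost trees that are shared by all coefficients. \citet{zl24} use the cyclic boosting machine of \citet{dlz23}, which already allows each coefficient its own learning rate and number of trees. Regularizing a treatment effect more heavily than a baseline is also the idea behind the causal forests of \citet{hmc20}. The posterior contraction rates of \citet{vcbart} for Bayesian tree ensembles concern the joint error. Limit theorems for Boulevard \citep{zh22,fth25} assume tree structures that do not adapt to the responses. We know of no earlier theorem giving each coefficient of a greedily boosted VCM its own rate.

Our proofs borrow several ideas. Bounding a residual by the current gain times the length of the boosting path is due to \citet{dt96} and \citet{temlyakov00}. That pure greedy approximation can be rate optimal on rough classes is due to \citet{livshits04}, and it is known to be suboptimal on smoother classes for general dictionaries \citep{ks23}. The use of separated step sizes is familiar from stochastic approximation \citep{borkar97}. What we add is an inequality that treats several coupled greedy paths at once and shows that their interaction is proportional to the ratio of their learning rates.

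Section 2 describes the algorithm and Section 3 states the results. Section 4 treats shrinkage and serialization. All proofs are in the appendix.

\section{Tree Boosted VCM with Coefficientwise Learning Rates}
\subsection{Notations}
Superscripts $j=0,\dots,p$ index coefficients, and $x_i$ includes the intercept. We write $\Pn$ for the empirical measure of $z_1,\dots,z_n$, set $\inner{u}{v}=n^{-1}\sum_iu(z_i)^Tv(z_i)$, and let $\norm{\cdot}$ be the corresponding norm. We abbreviate $\ell=\log n$ and $s_*=\min_js_j$. The dimensions $p,d$ are fixed, and $c,C$ are positive constants that do not depend on $n$.

The cube is divided into \emph{bins}, half open cubes of side $h$ with $1/h$ a power of two. Trees split only between bins, as in histogram based implementations \citep{ke17}. A \emph{box} is a rectangular union of bins. A bar denotes averaging over the sample points within each bin. For a function $u$ that is constant on bins, put
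$$
G(u)=\overline{x\{y-x^Tu(z)\}},\qquad A=\overline{xx^T}.
$$
Thus $G(u)$ is the binned negative gradient, and $G(u)-G(v)=A(v-u)$.

\subsection{Boosting Framework}
Fix $m\ge2d+1$. Let $\mathcal{T}$ be the set of tree partitions with at most $m$ leaves, so that every box is a leaf of some member of $\mathcal{T}$. Given a scalar function $g$ and $\Pi\in\mathcal{T}$, the fitted tree and its gain are
\begin{equation}\label{eq:tree}
t=\sum_{R\in\Pi}\frac{\inner{g}{1_R}}{\rho(R)}1_R,\qquad
S(g,\Pi)^2=\sum_{R\in\Pi}\frac{\inner{g}{1_R}^2}{\rho(R)},
\end{equation}
with $0/0=0$. We allow two choices of $\rho$ and label them by a number $\chi$.
\begin{itemize}
\item \emph{Ordinary leaves} ($\chi=1$): $\rho(R)=\Pn(R)$. This is the least squares tree.
\item \emph{Damped leaves} ($\chi=2$): $\rho(R)=\max\{\Pn(R),\delta\}$ for a fixed $\delta\in(0,1]$. Small leaves are shrunk, much as by the leaf penalty of \citet{cg16}.
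\end{itemize}
The algorithm runs as follows.
\begin{enumerate}[(B1)]
\item Start from $\hat\beta_0=0$.
\item At iteration $b=0,\dots,B-1$, compute $G_b=G(\hat\beta_b)$.
\item For each $j$, choose a partition and fit the tree $t_b^j$ to $G_b^j$ by (\ref{eq:tree}).
\item Set $\hat\beta^j_{b+1}=\hat\beta^j_b+\lambda_jt_b^j$ for each $j$.
\end{enumerate}
Ordinary leaves and equal $\lambda_j$ give the update of \citet{zh19}. All coefficients share the grid, the tree size and the number of iterations. Only their learning rates differ.

\subsection{An Example}
Take $p=1$ and consider population gradients. A direct calculation gives
$$
G^1=\mathrm{Var}(X^1\mid z)\,(\beta^1-\hat\beta^1)+\mathbb{E}[X^1\mid z]\,G^0 .
$$
The first term is the signal that the slope ensemble should follow. The second carries the error of the intercept. If the intercept is rough, $G^0$ is not small in $L^2$ at the accuracy wanted for the slope. However, a quickly learning intercept ensemble leaves a gradient on which no tree has a large gain, and multiplication by a smooth function preserves that property. The slope ensemble then barely sees the second term. The next section makes this quantitative for any $p$ and for sample gradients.

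\section{Coefficientwise Asymptotics}
\subsection{Setting with $L^2$ Loss}
We treat $z_1,\dots,z_n$ as fixed. The pairs $(x_i,\epsilon_i)$ are independent and $y_i=x_i^T\beta(z_i)+\epsilon_i$.
\begin{enumerate}[(E1)]
\item $x_i\in\{1\}\times[-1,1]^p$ has law $F_{z_i}$, and $\Sigma(z)=\int xx^TdF_z\succeq c_0I$ for all $z$ and some $c_0>0$.
\item $\mathbb{E}[e^{u\epsilon_i}\mid x_i]\le e^{(\sigma^*u)^2/2}$ for all real $u$.
\item $|\beta^j(z)|\le C$ and $|\beta^j(z)-\beta^j(z')|\le C|z-z'|^{s_j}$, where $0\le s_j\le1$.
\end{enumerate}
The value $s_j=0$ means that $\beta^j$ is only bounded. We use the following conditions on the fit.
\begin{enumerate}[(C1)]
\item $n^{-1}\le h\le\ell^{-3}$, and every occupied bin holds at least $N\ge\ell^6$ points.
\item For a fixed $\nu\in(0,1]$, the partition chosen for a gradient $g$ has $S(g,\Pi)\ge\nu\max_{\Pi'\in\mathcal{T}}S(g,\Pi')$.
\item The coefficient under study has $0<s_j<\dfrac{\chi d}{2}\cdot\dfrac{\nu}{1+\nu}$.
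\end{enumerate}
Condition (C2) is a sample analogue of the greediness condition (C4) of \citet{zh19}. Exhaustive search gives $\nu=1$ in polynomial time. Top down splitting need not satisfy it. For $\nu=1$, condition (C3) reads $s_j<d/4$ with ordinary leaves and $s_j<d/2$ with damped leaves. It then covers all of $(0,1]$ when $d\ge5$ and $d\ge3$, respectively.

\subsection{Tree Norms}
On functions defined on the occupied bins, consider the norm $|g|_*=\max_{\Pi\in\mathcal{T}}S(g,\Pi)$ and its dual $\tnorm{f}=\sup\{\inner{f}{g}:|g|_*\le1\}$. Both extend to vector functions by summing squares over coordinates. The Cauchy--Schwarz inequality shows that, for the tree $t$ in (\ref{eq:tree}), any box $R$ and any $f$,
\begin{equation}\label{eq:basic}
\inner{g}{t}=S(g,\Pi)^2,\quad\tnorm{t}\le S(g,\Pi),\quad
\tnorm{1_R}\le\rho(R)^{1/2},\quad|f|_*\le\norm{f}\le\tnorm{f}.
\end{equation}
For a scalar or matrix function $L$, let $\mu(L)=\sup_g|Lg|_*/|g|_*$. By duality, $\tnorm{L^Tf}\le\mu(L)\tnorm{f}$. We measure approximation by ensembles through
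$$
K(f,\tau)=\min_g\left\{\norm{f-g}^2+\tau^{-1}\tnorm{g}^2\right\}.
$$
A random function $\omega$ is a \emph{noise field} if $\inner{\omega}{f}$ is centered and sub-Gaussian with variance proxy $C\norm{f}^2/n$ for every fixed $f$.

\begin{lemma}\label{lem:norms}
Suppose $h\ge1/n$.
\begin{enumerate}[1.]
\item If $f$ is bounded and H\"older with exponent $0<s\le\min(1,\chi d/2)$, then $K(\bar f,\tau)\le C\ell^2\tau^{-2s/(\chi d)}$ for all $\tau>0$.
\item Let $\omega$ be a noise field and $1\le M\le n$. With probability at least $1-n^{-2}$ we can write $\omega=\omega'+\omega''$ with $\norm{\omega'}^2+M^\chi|\omega''|_*^2\le C\ell^{d+1}M/n$.
\item A function $f\in C^d([0,1]^d)$ evaluated at bin centers has $\mu(f)\le C\norm{f}_{C^d}$. Every function on the occupied bins has $\mu(f)\le Cn\max|f|$.
\end{enumerate}
\end{lemma}

\subsection{Separation}
Our main tool is deterministic. Group together the coefficients that have equal learning rates, and let $\lambda_{(1)}>\dots>\lambda_{(q)}$ be the distinct rates. Write $u^{(k)}$ for the part of a vector in group $k$. Suppose that in every occupied bin
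\begin{equation}\label{eq:ldl}
A=LDL^T+W.
\end{equation}
Here $L$ is block lower triangular with identity diagonal blocks, and $D$ is block diagonal and positive definite. The spectral norms of $L,L^{-1},D,D^{-1}$ are at most $C_0$, and that of $W$ is at most $\varepsilon$. Put
$$
\mu=\max\{\mu(L),\mu(L^{-1})\},\qquad\tilde\varepsilon=\varepsilon\log^2(eB).
$$
Take any comparison function $\beta_*$ that is constant on bins. It may depend on the data. Set $f=L^T\beta_*$, $\xi=L^{-1}G(\beta_*)$ and
\begin{equation}\label{eq:own}
\mathcal{E}_k=\sum_{b=1}^B\frac1b\Big(\frac bB\Big)^{\alpha}K\big(f^{(k)},\lambda_{(k)}b\big)+\lambda_{(k)}B\,|\xi^{(k)}|_*^2 .
\end{equation}
These are the approximation and noise terms of group $k$ at its own boosting time $\lambda_{(k)}B$. Since $L^T$ is upper triangular, $f^{(k)}$ involves no faster group.

\begin{theorem}\label{thm:sep}
Assume (C2) and fix $0<\alpha<\nu/(1+\nu)$. Let $Q_1\ge\dots\ge Q_q>0$ satisfy
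\begin{equation}\label{eq:Q}
\mathcal{E}_k+\tilde\varepsilon^2Q_1+\mu^2\sum_{l<k}\frac{\lambda_{(k)}}{\lambda_{(l)}}Q_l\le C_0Q_k,\qquad k=1,\dots,q.
\end{equation}
There are $c,C$, depending only on $p,\nu,\alpha,C_0$, with the following property. If $\lambda_{(1)}$, $\tilde\varepsilon$ and all the numbers $\mu^2\lambda_{(k+1)}/\lambda_{(k)}$ are at most $c$, then
$$
\big\|\hat\beta_B^{(k)}-\beta_*^{(k)}\big\|^2\le CQ_k,\qquad k=1,\dots,q.
$$
\end{theorem}

Apart from the term due to $W$, a faster group passes its squared error to a slower one only after multiplication by the ratio of their learning rates.

\subsection{Oracle Rates}
The boosting times that balance bias and variance for the individual coefficients turn out to be far enough apart for Theorem \ref{thm:sep}.

\begin{theorem}\label{thm:all}
Assume (E1)--(E3), (C1), (C2), and (C3) for every $j$. Suppose that the entries of $\Sigma$ belong to $C^d([0,1]^d)$. There is $c>0$ such that, if $B\le n^3$ and
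$$
\lambda_j=B^{-1}n^{\chi d/(2s_j+d)}\le c,\qquad j=0,\dots,p,
$$
then with probability tending to one, for all $j$,
\begin{equation}\label{eq:all}
\big\|\hat\beta_B^j-\beta^j\big\|^2\le C\ell^{d+6}\Big(r_j^2+\frac{r_*^2}{N}\Big)+Ch^{2s_j}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:all}
In Theorem \ref{thm:all}, let the $z_i$ be independent draws from a density that is bounded away from zero, and take $h\asymp n^{-1/(2s_*+d)}$. At a new point $z^*$ from that density,
$$
\mathbb{E}_{z^*}\big|\hat\beta_B^j(z^*)-\beta^j(z^*)\big|^2=O_p\big(\ell^{d+6}(r_j^2+r_*^4)\big),\qquad j=0,\dots,p.
$$
In particular, every coefficient with $s_j\le2s_*$ attains its own minimax rate up to logarithms.
\end{corollary}

The grid serves to make the local matrices $A$ stable, and it is not tuned to $\beta^j$. By (\ref{eq:all}), any bin count $N\asymp nh^d$ that satisfies (C1) and lies between $(r_*/\min_jr_j)^2$ and $r_*^{-2}$ gives all the oracle rates. When $\max_js_j\le2s_*$, this range includes grids on which binwise least squares is polynomially suboptimal for every coefficient.

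Theorem \ref{thm:all} uses the exponents $s_j$. When one coefficient is of interest, no such knowledge is needed. Give $\beta^j$ the learning rate $\lambda_j=\ell^{-1}n^{-3}$ and give all other coefficients the rate $\ell^{-1}$. For each power of two $M\in[1,n]$, let $\hat\beta^j[M]$ be the fit after $\lceil M^\chi/\lambda_j\rceil$ iterations. Following \citet{lepski90}, let $\hat M$ be the smallest such $M$ for which
$$
\big\|\hat\beta^j[M]-\hat\beta^j[M']\big\|^2\le\ell^{d+2}M'/n\quad\text{for all powers of two }M'\in[M,n].
$$

\begin{theorem}\label{thm:one}
Assume (E1)--(E3), (C1), (C2), and (C3) for the coefficient $j$ only. Suppose that the Wasserstein distance satisfies $W_1(F_z,F_{z'})\le C|z-z'|^a$ for some $a\in(0,1]$. Then with probability tending to one,
$$
\big\|\hat\beta^j[\hat M]-\beta^j\big\|^2\le C\ell^{d+2}\big(r_j^2+h^{2(a+s_*)}\big)+Ch^{2s_j}.
$$
\end{theorem}

For a design density that is bounded below, (C1) holds with probability tending to one when $h\asymp(\ell^7/n)^{1/d}$. The bound is then $r_j^2$ up to logarithms as soon as
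\begin{equation}\label{eq:elbow}
a+s_*\ge\frac{s_jd}{2s_j+d}.
\end{equation}
This allows $s_*=0$, where the other coefficients are arbitrary bounded functions. For a binary treatment, $a$ is the H\"older exponent of the propensity score. The boundary (\ref{eq:elbow}) then coincides with the one that \citet{kbrw24} found for pointwise estimation. We do not prove a matching lower bound for our integrated loss.

\subsection{A Common Learning Rate}
The next result shows that different learning rates cannot be replaced by different ensemble sizes.

\begin{theorem}\label{thm:lower}
Let $p=1$, let $X^1$ be Bernoulli$(1/2)$ at every $z$, and fix $s\in(0,1]$. Run (B1)--(B4) with $\nu=1$, with either kind of leaf and with $\lambda_0=\lambda_1=\lambda$, and stop updating coefficient $j$ after $B_j$ trees. Use any grid with $h\le n^{-1/(2s+d)}$, or no grid.

There is $c>0$ such that the following holds for all deterministic sequences $\lambda\le c$, $B_0$ and $B_1$. For each $n$ there is a model satisfying (E1)--(E3), with $s_0=s$ and with $\beta^1$ constant, for which
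$$
\big\|\hat\beta^1-\beta^1\big\|^2\ge cn^{-2s/(2s+d)}
$$
with probability tending to one. Its design points lie on a lattice, with at least $cn^{2s/(2s+d)}$ observations at each site.
\end{theorem}

Theorem \ref{thm:all} applies to these same models. For instance, take $d=5$, $s=1/2$, ordinary leaves and $h\asymp n^{-1/6}$. A common learning rate leaves a worst case squared error of order at least $n^{-1/6}$ in the slope. Two learning rates reduce it to $n^{-2/7}$ up to logarithms, for every Lipschitz slope.

\section{Shrinkage and Serialization}
The restriction (C3) arises because early trees stay in the ensemble and later trees must correct them. It is relaxed if old trees fade. Consider replacing (B4) by
\begin{enumerate}
\item[(B4*)] Set $\hat\beta^j_{b+1}=\dfrac{b+1}{b+2}\,\hat\beta^j_b+\lambda_jt_b^j$ for each $j$.
\end{enumerate}
This is the rescaling used in relaxed greedy approximation \citep{bcdd08}. It differs from Boulevard in that the weight of the new tree does not decay. One may also refresh the gradient within an iteration, replacing (B3) by
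\begin{enumerate}
\item[(B3*)] For $j=0,\dots,p$ in turn, fit $t_b^j$ to the $j$-th coordinate of $G(\hat\beta_b+\sum_{i<j}\lambda_it_b^i\mathbf{e}_i)$, where $\mathbf{e}_i$ is the $i$-th unit vector.
\end{enumerate}

\begin{theorem}\label{thm:variants}
Theorems \ref{thm:sep}--\ref{thm:one} and Corollary \ref{cor:all} remain true with (B3*) in place of (B3). With (B4*) in place of (B4), and either (B3) or (B3*), Theorem \ref{thm:sep} holds with $\alpha=3/2$ for every $\nu\in(0,1]$. Theorems \ref{thm:all} and \ref{thm:one} and the corollary then hold with (C3) replaced by $0<s_j\le\chi d/2$.
\end{theorem}

Damped leaves and (B4*) therefore cover every $d\ge1$ and every $s_j\in(0,1]$. When $d=1$ this includes trees grown from the top down by the damped gain. To see this, let $\Gamma$ be the largest value of $|\inner{g}{1_R}|$ over the sides $R$ of a single split. Then $|g|_*\le2\Gamma(m/\delta)^{1/2}$. The best root split has $S\ge\Gamma$, so one of its sides has $|\inner{g}{1_R}|\ge\Gamma(\delta/2)^{1/2}$. Every refinement with at most $m$ leaves then has $S\ge\Gamma\{\delta/(2m)\}^{1/2}$, and (C2) holds with $\nu=\delta/(3m)$.

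\section{Conclusion}
Separate ensembles do not by themselves give the coefficients of a tree boosted VCM separate accuracies. Under the conditions above, separate learning rates do. The smoother coefficients should learn more slowly and remain active for the whole run.

Several questions remain. Our upper bounds use a grid and condition (C2), and they do not cover top down trees in more than one dimension. We do not know whether (C3) or the remainder $r_*^2$ is necessary. The lower bound concerns ensemble sizes fixed in advance. The results are asymptotic, with no attempt to optimize logarithms or iteration counts, and we have not studied them empirically. Losses other than $L^2$ would require a replacement for the fixed factorization (\ref{eq:ldl}).

\appendix
\section{Proofs}

\subsection{Proof to Lemma \ref{lem:norms}}
Let $J=1+\log_2(1/h)\le C\ell$.

\emph{Part 1.} For $2^{-i}\ge h$, let $g_i$ be the sample average of $f$ on each dyadic cube of side $2^{-i}$. For $2^{-i}<h$, let $g_i=\bar f$. Then $\max|\bar f-g_i|\le C2^{-is}$. The cubes $R$ of side $2^{-i}$ satisfy $\sum_R\rho(R)^{1/2}\le2^{i\chi d/2}$. This follows from Cauchy--Schwarz if $\chi=1$ and from $\rho\le1$ if $\chi=2$. By (\ref{eq:basic}), $\tnorm{g_i-g_{i-1}}\le C2^{i(\chi d/2-s)}$. At most $J$ of these increments are nonzero, so $\tnorm{g_i}\le C\ell\,2^{i(\chi d/2-s)}$. For $\tau\ge1$, take $g=g_i$ with $2^{i\chi d}\asymp\tau$. For $\tau<1$, take $g=0$.

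\emph{Part 2.} There are at most $n^{2d}$ boxes. For any polynomial number of fixed functions $f$, a union bound gives $|\inner{\omega}{f}|\le C\norm{f}(\ell/n)^{1/2}$ for all of them, with probability at least $1-n^{-2}$. If $\chi=1$, apply this to the indicators of boxes. It gives $|\omega|_*^2\le C\ell/n$, and we take $\omega'=0$.

If $\chi=2$, call a box dyadic when all its sides are dyadic intervals. Each bin lies in $J^d$ dyadic boxes, so at most $MJ^d$ of them have empirical mass at least $1/M$. Let $P$ be the orthogonal projection onto the span of their indicators. Every box $R$ is a disjoint union of at most $(2J)^d$ dyadic boxes. Hence $\norm{1_R-P1_R}^2\le(2J)^d/M$. Put $\omega'=P\omega$. Apply the union bound to an orthonormal basis of the range of $P$ and to the functions $1_R-P1_R$. This gives
$$
\norm{\omega'}^2\le CM\ell^{d+1}/n,\qquad
|\omega''|_*^2\le\frac m\delta\max_R\inner{\omega}{1_R-P1_R}^2\le\frac{C\ell^{d+1}}{Mn}.
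$$

\emph{Part 3.} For boxes $R$ and $R'$ we have $|\inner{1_{R'}g}{1_R}|\le\rho(R\cap R')^{1/2}|g|_*\le\rho(R)^{1/2}|g|_*$. Thus $\mu(1_{R'})\le m^{1/2}$. For $f\in C^d$, the identity
$$
f(z)=\sum_{I\subset\{1,\dots,d\}}\int_{[0,1]^I}1(u\le z_I)\,\partial_If(u,0)\,du
$$
writes $f$, evaluated at bin centers, as a mixture of indicators of boxes. Here $\partial_I$ is the mixed derivative in the coordinates $I$, and the other coordinates are set to zero. The total mass is at most $C\norm{f}_{C^d}$. An arbitrary $f$ is a combination of at most $n$ indicators of bins. The triangle inequality gives both claims. \qed

\subsection{Proof to Theorem \ref{thm:sep}}
The term $W$ in (\ref{eq:ldl}) perturbs the gradient by an amount that is small in $L^2$ but may exceed the current gain. We control its cumulative effect with the following form of the dyadic argument of \citet{young36}. For a sequence $(u_b)_{b_0\le b\le b_1}$ in a Hilbert space, with $0\le b_0<b_1\le B$, define
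$$
[u]^2=\max_b\norm{u_b}^2+\max_{i\ge1}\frac1i\sum_{b_0\le b<b_1-i}\norm{u_{b+i}-u_b}^2 .
$$

\begin{lemma}\label{lem:young}
$\big|\sum_{b=b_0}^{b_1-1}\inner{u_b}{v_{b+1}-v_b}\big|\le C\log(eB)\,[u][v]$.
\end{lemma}
\begin{proof}
Extend both sequences to $\mathbb{Z}$ by their end values. This adds at most $2i$ nonzero increments of lag $i$, so $\sum_{b\in\mathbb{Z}}\norm{u_{b+i}-u_b}^2\le8i[u]^2$, and likewise for $v$. Let $I_i=i^{-1}\sum_{b\in\mathbb{Z}}\inner{u_b}{v_{b+i}-v_b}$. The sum to be bounded is $I_1$. We have
$$
|I_i-I_{2i}|=\frac1{2i}\Big|\sum_{b\in\mathbb{Z}}\inner{u_b-u_{b-i}}{v_{b+i}-v_b}\Big|\le4[u][v].
$$
For $i\ge B$ the sum defining $I_i$ has at most $2i$ nonzero terms, so $|I_i|\le4[u][v]$. Telescoping over $i=1,2,4,\dots$ completes the proof.
\end{proof}

We prove the theorem together with its versions for (B3*) and (B4*). Under (B4*) we take $\alpha=3/2$. Below, $\iota>0$ is a small constant that depends on $\alpha$ and $\nu$. The constants $C$ may depend on $\iota$, and the constant $c$ of the theorem is chosen last.

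\medskip\noindent\emph{Step 1: triangular coordinates.} Define
$$
\theta_b=L^T(\beta_*-\hat\beta_b),\quad H_b=L^{-1}G_b-\xi,\quad
\zeta_b=-L^{-1}WL^{-T}\theta_b,\quad V_b=L^T(\lambda_jt_b^j)_{j}.
$$
Since $G_b-G(\beta_*)=A(\beta_*-\hat\beta_b)$, we have
\begin{equation}\label{eq:theta}
D\theta_b=H_b+\zeta_b,\qquad\theta_0=f.
\end{equation}
Let $\tilde G_b^j$ be the gradient to which $t_b^j$ is actually fitted, and let $S_{k,b}^2$ be the total gain in group $k$. By (\ref{eq:basic}) and (C2),
$$
\inner{\tilde G_b^{(k)}}{t_b^{(k)}}=S_{k,b}^2,\qquad\tnorm{t_b^{(k)}}\le S_{k,b},\qquad|\tilde G_b^{(k)}|_*\le S_{k,b}/\nu.
$$
Also $|\tilde G_b-G_b|_*\le C\sum_l\lambda_{(l)}S_{l,b}$, and this difference vanishes under (B3). Put $\mu_1=1$ and $\mu_k=\mu$ for $k\ge2$, noting that $\mu\ge1$. Let
$$
\pi_{k,b}=|\xi^{(k)}|_*+\frac\mu\nu\sum_{l<k}S_{l,b}+\mu\sum_{l>k}\frac{\lambda_{(l)}}{\lambda_{(k)}}S_{l,b}+C\mu_k\sum_l\lambda_{(l)}S_{l,b},
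\qquad\sigma_{k,b}=S_{k,b}+\pi_{k,b}.
$$
The matrix $L^{-1}$ is lower triangular and $L^T$ is upper triangular, both with identity diagonal blocks. Therefore
\begin{equation}\label{eq:pert}
|H_b^{(k)}-\tilde G_b^{(k)}|_*\le\pi_{k,b},\qquad
\tnorm{V_b^{(k)}-\lambda_{(k)}t_b^{(k)}}\le\lambda_{(k)}\pi_{k,b}.
\end{equation}
Set $w_b=\{(b+1)/B\}^\alpha$, $w_{-1}=0$, $E_{k,b}=\inner{\theta_b^{(k)}}{(D\theta_b)^{(k)}}$, and
$$
\Phi_k=\lambda_{(k)}\sum_{b<B}w_b\sigma_{k,b}^2+\max_{b\le B}w_bE_{k,b},\qquad
\Phi=\sum_k\Phi_k,\qquad P_k=\lambda_{(k)}\sum_{b<B}w_b\pi_{k,b}^2 .
$$
Write $\Lambda_{kl}=\min\{\lambda_{(k)}/\lambda_{(l)},\lambda_{(l)}/\lambda_{(k)}\}$. We have $\lambda_{(k)}\lambda_{(l)}\le\Lambda_{kl}$ and $\mu_k^2\lambda_{(k)}^2\le c$. Squaring the definition of $\pi_{k,b}$ thus gives
\begin{equation}\label{eq:P}
P_k\le C\Big(\mathcal{E}_k+\mu^2\sum_{l\ne k}\Lambda_{kl}\Phi_l+c\,\Phi_k\Big).
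\end{equation}

In Steps 2--4 we fix $k$ and drop it from $\lambda,\theta,H,\zeta,V,D,f,E,S,\sigma$ and $\pi$. From (\ref{eq:pert}) we get $\inner{H_b}{V_b}\ge\lambda S_b^2-\lambda\pi_bS_b-\lambda\pi_b\sigma_b/\nu$. Hence
\begin{equation}\label{eq:HV}
|H_b|_*\le\sigma_b/\nu,\qquad\tnorm{V_b}\le\lambda\sigma_b,\qquad
\inner{H_b}{V_b}\ge(1-\iota)\lambda\sigma_b^2-C\lambda\pi_b^2 .
\end{equation}
Let $K_b=K(f,\lambda(b+1))$, and write $f=g_b+v_b$, where $g_b$ attains this minimum. By (\ref{eq:basic}), $\norm{f}^2\le2(b+1)K_b$. In particular, $w_0E_0\le C\mathcal{E}_k$.

Put $U_b=\theta_b-\theta_{b+1}$. Let $w_b'=w_b$ under (B4), and $w_b'=w_b\{(b+2)/(b+1)\}^{1/2}$ under (B4*). In both cases $w'_b$ is increasing. Define
$$
\Omega_k=\sum_{b<B}\frac{w_b}{b+1}\norm{\zeta_b}^2+\max_{b_1\le B}\Big|\sum_{b<b_1}w_b'\inner{\zeta_b}{U_b}\Big|.
$$
Steps 2 and 3 show, under (B4) and (B4*) respectively, that
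\begin{equation}\label{eq:single}
\Phi_k\le C(\mathcal{E}_k+P_k+\Omega_k).
\end{equation}

\medskip\noindent\emph{Step 2: the additive update.} Here $U_b=V_b$. By (\ref{eq:theta}), (\ref{eq:HV}) and $\lambda\le c$,
\begin{equation}\label{eq:drop}
E_b-E_{b+1}=2\inner{H_b+\zeta_b}{V_b}-\inner{V_b}{DV_b}
\ge(2-3\iota)\lambda\sigma_b^2-C\lambda\pi_b^2+2\inner{\zeta_b}{U_b}.
\end{equation}
Next, $\theta_b-v_b=g_b-\sum_{i<b}V_i$ and
$$
E_b=\inner{D\theta_b}{v_b}+\inner{H_b}{\theta_b-v_b}+\inner{\zeta_b}{\theta_b-v_b}.
$$
We bound the middle term by duality and the other two by Cauchy--Schwarz. This gives
\begin{equation}\label{eq:static}
(1-\iota)E_b\le\frac\lambda\nu\sigma_b\sum_{i<b}\sigma_i+\iota\lambda(b+1)\sigma_b^2+C(K_b+\norm{\zeta_b}^2).
\end{equation}
Hardy's inequality \citep[Theorem 330]{hlp52} states that, for $\gamma<1$ and $u\ge0$,
\begin{equation}\label{eq:hardy}
\int_0^\infty x^{\gamma-2}\Big(\int_0^xu\Big)^2dx\le\Big(\frac2{1-\gamma}\Big)^2\int_0^\infty x^\gamma u(x)^2dx .
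\end{equation}
Fix $1\le b_1\le B$ and let $\Psi=\lambda\sum_{b<b_1}w_b\sigma_b^2$. Take $\gamma=\alpha$ and $u(x)=\sigma_{\lfloor x\rfloor}1(x<b_1)$. Cauchy--Schwarz and (\ref{eq:hardy}) give
$$
\lambda\sum_{b<b_1}(w_b-w_{b-1})\sigma_b\sum_{i<b}\sigma_i
\le\frac{\lambda\alpha}{B^\alpha}\int_0^\infty x^{\alpha-1}u(x)\Big(\int_0^xu\Big)dx\le\frac{2\alpha}{1-\alpha}\Psi .
$$
Now insert (\ref{eq:drop}) and (\ref{eq:static}) into the identity
$$
w_{b_1-1}E_{b_1}+\sum_{b<b_1}w_b(E_b-E_{b+1})=\sum_{b<b_1}(w_b-w_{b-1})E_b,
$$
and use $w_b-w_{b-1}\le w_b/(b+1)$. We obtain
$$
w_{b_1-1}E_{b_1}+(2-3\iota)\Psi\le\frac1{1-\iota}\Big\{\frac{2\alpha}{\nu(1-\alpha)}+\iota\Big\}\Psi+C(\mathcal{E}_k+P_k+\Omega_k).
$$
The condition $\alpha<\nu/(1+\nu)$ says that $2\alpha/\{\nu(1-\alpha)\}<2$. For small $\iota$ the term in $\Psi$ can be absorbed on the left. Since $w_{b_1}\le2w_{b_1-1}$, this proves (\ref{eq:single}).

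\medskip\noindent\emph{Step 3: the shrunken update.} Let $\varrho=1/(b+2)$. Now $\theta_{b+1}=(1-\varrho)\theta_b+\varrho f-V_b$ and $w_{b+1}=(1-\varrho)^{-3/2}w_b$. Thus
$$
w_{b+1}E_{b+1}\le(1-\varrho/2)w_bE_b+2w_b'\inner{D\theta_b}{\varrho f-V_b}+Cw_b(\varrho K_b+\lambda^2\sigma_b^2).
$$
Because $\varrho g_b-V_b=-U_b+\varrho(\theta_b-v_b)$, relations (\ref{eq:theta}) and (\ref{eq:HV}) give
\begin{align*}
\inner{D\theta_b}{\varrho f-V_b}
&=\varrho\inner{D\theta_b}{v_b}+\inner{H_b}{\varrho g_b-V_b}+\varrho\inner{\zeta_b}{\theta_b-v_b}-\inner{\zeta_b}{U_b}\\
&\le\iota\varrho E_b-\tfrac12\lambda\sigma_b^2+C\varrho(K_b+\norm{\zeta_b}^2)+C\lambda\pi_b^2-\inner{\zeta_b}{U_b}.
\end{align*}
We have $w_b\le w_b'\le2w_b$. For small $\iota$ and $c$ it follows that
$$
w_{b+1}E_{b+1}+\tfrac12\lambda w_b\sigma_b^2\le w_bE_b+Cw_b\{\varrho K_b+\varrho\norm{\zeta_b}^2+\lambda\pi_b^2\}-2w_b'\inner{\zeta_b}{U_b}.
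$$
Summing over $b<b_1$ proves (\ref{eq:single}).

\medskip\noindent\emph{Step 4: the effect of $W$.} There are numbers $\tilde\sigma_b\ge\sigma_b$ with
$$
\tnorm{U_b}\le\lambda\tilde\sigma_b,\qquad\lambda\sum_{b<B}w_b\tilde\sigma_b^2\le C\Phi_k .
$$
Under (B4), take $\tilde\sigma_b=\sigma_b$. Under (B4*), $U_b=V_b-\varrho(f-\theta_b)$ and $f-\theta_b=\sum_{i<b}\frac{i+2}{b+1}V_i$. So we take $\tilde\sigma_b=\sigma_b+(b+1)^{-2}\sum_{i<b}(i+2)\sigma_i$, and apply (\ref{eq:hardy}) with $\gamma=-1/2$ to the step function with values $(i+2)\sigma_i$.

For $b<b'<B$, pair the difference of (\ref{eq:theta}) at $b$ and $b'$ with $\theta_b-\theta_{b'}=\sum_{b\le i<b'}U_i$. This yields
$$
\norm{\theta_b-\theta_{b'}}^2\le C\lambda(\sigma_b+\sigma_{b'})\sum_{b\le i<b'}\tilde\sigma_i+C\norm{\zeta_b-\zeta_{b'}}^2 .
$$
Sum over $b$ at a fixed lag $b'-b$, divide by the lag and apply Cauchy--Schwarz. Restoring the group index, we find that on any interval $[b_0,b_1]$,
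$$
[\theta^{(k)}]^2\le C\Phi_k/w_{b_0}+C[\zeta^{(k)}]^2,\qquad
[\zeta^{(k)}]^2\le C\varepsilon^2\sum_l[\theta^{(l)}]^2 .
$$
The second bound follows from the definition of $\zeta$. Summing over $k$ and using $\varepsilon\le c$ gives $\sum_l[\theta^{(l)}]^2\le C\Phi/w_{b_0}$. Consequently
$$
[\zeta^{(k)}][\theta^{(k)}]\le C\varepsilon\{\Phi(\Phi_k+\varepsilon^2\Phi)\}^{1/2}/w_{b_0}.
$$
Write $w_b'=\sum_{b_0\le b}(w'_{b_0}-w'_{b_0-1})$ with $w'_{-1}=0$, and apply Lemma \ref{lem:young} on each interval $[b_0,b_1]$. We have $\sum_{b_0<B}(w'_{b_0}-w'_{b_0-1})/w_{b_0}\le C\log(eB)$. The first term of $\Omega_k$ is at most $C\varepsilon^2\Phi\log(eB)$. Therefore
\begin{equation}\label{eq:Omega}
\Omega_k\le C\tilde\varepsilon(\Phi\Phi_k)^{1/2}+C\tilde\varepsilon^2\Phi .
\end{equation}

\medskip\noindent\emph{Step 5: solving the system.} Combining (\ref{eq:P}), (\ref{eq:single}) and (\ref{eq:Omega}), and absorbing the terms in $\Phi_k$, gives
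$$
\Phi_k\le C\Big(\mathcal{E}_k+\mu^2\sum_{l\ne k}\Lambda_{kl}\Phi_l+\tilde\varepsilon^2\Phi\Big).
$$
Since $\mu^2\Lambda_{kl}\le c$ for $l\neq k$ and $\tilde\varepsilon\le c$, summing over $k$ yields $\Phi\le CQ_1$. Let $\phi_k=\Phi_k/Q_k$. Use (\ref{eq:Q}) for the terms with $l<k$, and $Q_l\le Q_k$ for those with $l>k$. Then
$$
\phi_k\le C\Big(1+\sum_{l<k}\phi_l+c\max_l\phi_l\Big).
$$
Induction on $k$ gives $\max_l\phi_l\le C(1+c\max_l\phi_l)$, so $\Phi_k\le CQ_k$ for small $c$. Finally, $\beta_*-\hat\beta_B=L^{-T}\theta_B$, and $L^{-T}$ is upper triangular. Hence
$$
\big\|\hat\beta_B^{(k)}-\beta_*^{(k)}\big\|^2\le C\sum_{l\ge k}E_{l,B}\le CQ_k .
$$
This completes the proof. \qed

\subsection{Proof to Theorem \ref{thm:all} and Corollary \ref{cor:all}}
The groups correspond to the distinct exponents $s_{(1)}<\dots<s_{(q)}$. Let $r_{(k)}$ be the associated rates and $M_k=nr_{(k)}^2$, so that $\lambda_{(k)}B=M_k^\chi$. By (C3) we may choose $\alpha$ in Theorem \ref{thm:sep} larger than every $2s_j/(\chi d)$.

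Let $LDL^T$ be the block Cholesky factorization of $\Sigma$ at the bin centers. The entries of $L$ and $L^{-1}$ are smooth functions of $\Sigma\succeq c_0I$, so $\mu\le C$ by Lemma \ref{lem:norms}. The function $\Sigma$ is Lipschitz. Hoeffding's inequality therefore shows that (\ref{eq:ldl}) holds with $\varepsilon=C\{(\ell/N)^{1/2}+h\}$, with probability tending to one. Thus $\tilde\varepsilon^2\le C(\ell^5/N+\ell^4h^2)\to0$. Also $\lambda_{(k+1)}/\lambda_{(k)}\to0$. Define
$$
Q_k=\ell^{d+1}\big(r_{(k)}^2+\tilde\varepsilon^2r_*^2\big)+h^2 .
$$

We next construct the comparison function. Write $G(\bar\beta)=\omega+\Delta$, where
$$
\omega=\overline{x\epsilon+\{xx^T-\Sigma(z)\}(\beta-\bar\beta)},\qquad
\Delta=\overline{\Sigma(z)(\beta-\bar\beta)} .
$$
Since $\beta-\bar\beta$ averages to zero in each bin, $|\Delta|\le Ch$. The matrix $L$ is deterministic, so each coordinate of $L^{-1}\omega$ is a noise field. Apply Lemma \ref{lem:norms} with $M=M_k$ to the coordinates in group $k$. This gives $L^{-1}\omega=\omega'+\omega''$ with
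$$
\big\|\omega'^{(k)}\big\|^2+\lambda_{(k)}B\,|\omega''^{(k)}|_*^2\le C\ell^{d+1}r_{(k)}^2 .
$$
Set $\beta_*=\bar\beta+A^{-1}(L\omega'+\Delta)$. Then $G(\beta_*)=L\omega''$, that is, $\xi=\omega''$. The matrix $A^{-1}L$ differs by $O(\varepsilon)$ from $L^{-T}D^{-1}$, which is block upper triangular. Hence
\begin{equation}\label{eq:comp}
\big\|\beta_*^{(l)}-\bar\beta^{(l)}\big\|^2\le CQ_k\qquad\text{for all }l\ge k.
\end{equation}

The function $f^{(k)}$ involves only groups $l\ge k$, and their coefficients are H\"older with exponent $s_{(k)}$. By (\ref{eq:comp}), Lemma \ref{lem:norms} and $\mu\le C$,
$$
K(f^{(k)},\tau)\le C\ell^2\tau^{-2s_{(k)}/(\chi d)}+CQ_k .
$$
By our choice of $\alpha$, the sum in (\ref{eq:own}) is at most $C\ell^2M_k^{-2s_{(k)}/d}+CQ_k$, and $M_k^{-2s_{(k)}/d}=r_{(k)}^2$. So $\mathcal{E}_k\le CQ_k$. Clearly $\tilde\varepsilon^2Q_1\le CQ_k$. For $l<k$ we have $\lambda_{(k)}/\lambda_{(l)}\le r_{(k)}^2/r_{(l)}^2$, and therefore $(\lambda_{(k)}/\lambda_{(l)})Q_l\le Q_k$. This verifies (\ref{eq:Q}). Theorem \ref{thm:sep}, (\ref{eq:comp}) and $|\beta^j-\bar\beta^j|\le Ch^{s_j}$ now give (\ref{eq:all}).

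For the corollary, a Chernoff bound shows that, with probability tending to one, every bin has empirical mass at least half its probability. We can then take $N\asymp nh^d\asymp r_*^{-2}$, and we have $h^{s_j}\le Cr_j$. The function $\hat\beta_B^j-\bar\beta^j$ is constant on bins, so its squared population norm is at most twice its squared empirical norm. Finally, $s_j\le2s_*$ implies $s_j/(2s_j+d)\le2s_*/(2s_*+d)$, which is $r_*^2\le r_j$. \qed

\subsection{Proof to Theorem \ref{thm:one}}
There are two groups, and the second consists of $j$ alone. With probability tending to one, $A\succeq c_0I/2$ in all occupied bins and $\norm{G(\bar\beta)}\le C$. We work on this event and use the exact block factorization $A=LDL^T$. Then $\varepsilon=0$. Lemma \ref{lem:norms} gives $\mu\le Cn$, so $\mu^2\lambda_{(2)}/\lambda_{(1)}\le C/n$.

The last row of $L^{-1}$ is $\psi(A)=(-A_{21}A_{11}^{-1},1)$. Extend $\psi$ from the set $\{c_0I/2\preceq A\preceq(p+1)I\}$ to a bounded Lipschitz function of all matrices. The last coordinate of $L^{-1}G(\bar\beta)$ is
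$$
\psi(A)\,\overline{x\epsilon}+\Gamma,\qquad\Gamma=\psi(A)\,\overline{xx^T(\beta-\bar\beta)} .
$$
The first term is a noise field by (E2). We show that the mean of $\Gamma$ is a product of two approximation errors, as in \citet{dn94}.

In a bin with $n'$ points, $\Gamma$ is Lipschitz in each $x_i$ with constant $Ch^{s_*}/n'$. Suppose first that the $x_i$ in the bin were identically distributed. Then $\mathbb{E}[\psi(A)x_ix_i^T]$ would not depend on $i$, and $\Gamma$ would have mean zero. By the Wasserstein condition, we can couple the actual $x_i$ to such a sample with expected distance at most $Ch^a$ for each $i$. Hence
$$
|\mathbb{E}\Gamma|\le Ch^{a+s_*}.
$$
By the bounded differences inequality, $\Gamma-\mathbb{E}\Gamma$ is sub-Gaussian in that bin with variance proxy $C/n'$. Different bins are independent, so $\omega=\psi(A)\overline{x\epsilon}+\Gamma-\mathbb{E}\Gamma$ is a noise field.

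Fix a power of two $M\le n$, and split $\omega=\omega'+\omega''$ by Lemma \ref{lem:norms}. A union bound covers all these $M$ at once. Put $\xi=(0,\omega'')^T$ and $\beta_*=\bar\beta+A^{-1}\{G(\bar\beta)-L\xi\}$. Then $L^{-1}G(\beta_*)=\xi$ and
$$
f=L^T\bar\beta+D^{-1}\{L^{-1}G(\bar\beta)-\xi\}.
$$
It follows that $\|f^{(1)}\|\le C$ and $f^{(2)}=\beta_*^j=\bar\beta^j+D_{22}^{-1}(\omega'+\mathbb{E}\Gamma)$. Choose $\alpha>2s_j/(\chi d)$ in Theorem \ref{thm:sep}, and take $B=\lceil M^\chi/\lambda_j\rceil$. As in the previous proof, $\mathcal{E}_1\le C$ and $\mathcal{E}_2\le CQ_2$, where
$$
Q_2=\ell^{d+1}\big(M^{-2s_j/d}+M/n+h^{2(a+s_*)}\big).
$$
Since $Q_2\ge1/n$, condition (\ref{eq:Q}) holds with $Q_1=1+Q_2$. Thus $\|\hat\beta^j[M]-\bar\beta^j\|^2\le CQ_2$.

Let $M^*$ be the smallest power of two that is at least $n(r_j^2+h^{2(a+s_*)})$. For large $n$ we have $M^*\le n$. For all $M\ge M^*$ the last bound becomes $\|\hat\beta^j[M]-\bar\beta^j\|^2\le C\ell^{d+1}M/n$. So $M^*$ passes the test that defines $\hat M$ when $n$ is large, and $\hat M\le M^*$. The test at $\hat M$ then gives $\|\hat\beta^j[\hat M]-\hat\beta^j[M^*]\|^2\le\ell^{d+2}M^*/n$. The triangle inequality and $|\beta^j-\bar\beta^j|\le Ch^{s_j}$ complete the proof. \qed

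\subsection{Proof to Theorem \ref{thm:lower}}
An optimal tree is a subgradient of the convex function $\frac12|\cdot|_*^2$. We use the monotonicity of subgradients \citep{brezis73} to compare boosting with an explicit linear recursion along a nonlinear eigenvector. For such eigenvectors in gradient flows, see \citet{bb20}. Throughout,
$$
\Sigma=\begin{pmatrix}1&1/2\\1/2&1/2\end{pmatrix}.
$$

\medskip\noindent\emph{Step 1: designs and an eigenvector.} For an integer $i\geq0$ with $2^i\le n^{1/(2s+d)}$, spread the observations as evenly as possible over the $M=2^{id}$ sites $2^{-i}\{0,\dots,2^i-1\}^d$. The sites lie in distinct bins. The largest available $M$ is $M^*\asymp n^{d/(2s+d)}$. For each of these designs, $A$ is within $\varepsilon=o(1)$ of $\Sigma$ at every site, with probability tending to one. We work on that event.

Let $\kappa=\kappa_M$ be the minimum of $|\phi|_*^2$ over $\norm{\phi}=1$, and let $\phi$ attain it. Both are deterministic, and $\kappa_M\le\kappa_1=1$. Testing on single sites gives $|g|_*\ge cM^{-\chi/2}\max|g|$ for every $g$. Conversely, consider the function that equals $\pm1/(M\Pn\{z\})$ at the site $z$, with checkerboard signs. It has norm of order one, and its inner product with the indicator of any box is $0$ or $\pm1/M$. Therefore
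\begin{equation}\label{eq:kappa}
\kappa_M\asymp M^{-\chi},\qquad\max|\phi|\le C .
\end{equation}

We have $|g|_*^2\ge\kappa\norm{g}^2$ for all $g$, with equality on multiples of $\phi$. So $\kappa u\phi$ is a subgradient of $\frac12|\cdot|_*^2$ at $u\phi$, for every real $u$. An optimal tree $t$ for $g$ is a subgradient at $g$, because $\inner{g}{t}=|g|_*^2$ and $\inner{g'}{t}\le|g'|_*|g|_*$ for all $g'$. Adding the two subgradient inequalities gives
\begin{equation}\label{eq:mono}
\inner{g-u\phi}{t-\kappa u\phi}\ge0 .
\end{equation}

Let $I_b=\mathrm{diag}(1(b<B_0),1(b<B_1))$ mark the active coefficients, and write $\norm{g}_{A^{-1}}^2=\inner{g}{A^{-1}g}$. For any responses, $G_{b+1}=G_b-\lambda AI_bt_b$. If $\lambda\le1/2$, it follows that
\begin{equation}\label{eq:descent}
\norm{G_b}_{A^{-1}}^2-\norm{G_{b+1}}_{A^{-1}}^2\ge\lambda|I_bG_b|_*^2\ge\lambda\norm{I_bt_b}^2 .
\end{equation}

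\medskip\noindent\emph{Step 2: the intercept leaks into the slope.} Take $\beta=(\phi,0)^T$ and no noise. Let $\tau=\lambda\kappa$. Starting from $(u_0,v_0)=(1,0)$, define for $b<B_1$
$$
u_{b+1}=u_b-\tau1(b<B_0)(u_b-v_b/2),\qquad v_{b+1}=v_b+\tau(u_b-v_b)/2 .
$$
Then $\psi_b=\Sigma(u_b,-v_b)^T$ satisfies $\psi_{b+1}=\psi_b-\tau\Sigma I_b\psi_b$. While both coefficients are active, $|\psi_b|$ contracts by a factor $1-c\tau$ at each step. Afterwards the second coordinate of $\psi_b$ contracts by $1-\tau/2$. Hence $\tau\sum_{b<B_1}|I_b\psi_b|\le C$ and $|\psi_b|\le C$.

Put $\Delta_b=G_b-\psi_b\phi$. Then $\norm{\Delta_0}\le\varepsilon$. By (\ref{eq:descent}), $\norm{\Delta_b}\le C$ and $\lambda\sum_b\norm{I_bt_b}^2\le C$. Moreover,
$$
\Delta_{b+1}=\Delta_b-\lambda AI_b(t_b-\kappa\psi_b\phi)+\tau(\Sigma-A)I_b\psi_b\phi .
$$
Expand the squared norm and apply (\ref{eq:mono}) to each active coordinate. This gives
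$$
\norm{\Delta_{b+1}}_{A^{-1}}^2\le\norm{\Delta_b}_{A^{-1}}^2+C\varepsilon\tau|I_b\psi_b|+C\lambda^2\norm{I_bt_b}^2+C\tau^2|I_b\psi_b|^2 .
$$
Summing, we get $\norm{\Delta_{B_1}}^2\le C(\varepsilon+\lambda)$. Since $\hat\beta_b=\beta-A^{-1}G_b$, the final slope satisfies $\|\hat\beta^1-v_{B_1}\phi\|\le C(\varepsilon+\lambda)^{1/2}$.

Let $T=\lambda\min(B_0,B_1)$ and $T_1=\lambda B_1$. The numbers $u_b$ and $v_b$ are nonnegative, so $u_b\ge(1-\tau)^{\min(B_0,B_1)}\ge e^{-2\kappa T}$ for $b\le B_1$. The recursion for $v_b$ then gives
\begin{equation}\label{eq:ghost}
\|\hat\beta^1\|\ge e^{-2\kappa T}\big(1-e^{-\kappa T_1/2}\big)-C(\varepsilon+\lambda)^{1/2}.
\end{equation}
The argument holds for any way of breaking ties. If $\beta$ is multiplied by a positive number, the bound is multiplied by the same number.

\medskip\noindent\emph{Step 3: all ensemble sizes.} Fix a small constant $c_1$ and a large constant $C_1$. There are three cases.

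Suppose $T_1<c_1$. Take one site, $\beta=(0,1)^T$ and no noise. By (\ref{eq:descent}), $\norm{t_b}\le\norm{G_b}\le C$. Hence $\|\hat\beta^1\|\le CT_1\le1/2$, and the error is at least $1/2$.

Suppose $T_1\ge c_1$ and $\kappa_{M^*}T\le C_1$. Take the smallest $M$ with $\kappa_MT\le C_1$. If $M=1$, then $\kappa_MT_1\ge c_1$. If $M>1$, minimality and (\ref{eq:kappa}) give $\kappa_MT_1\ge cC_1\ge c_1$. So the right side of (\ref{eq:ghost}) is bounded away from zero once $\lambda$ is below a small constant. By (\ref{eq:kappa}), a fixed small multiple of $M^{-s/d}\phi$ is bounded by one and has H\"older constant at most one on the sites. It extends to the cube with the same bounds. Use it as $\beta^0$, with $\beta^1=0$. Then $\|\hat\beta^1\|\ge cM^{-s/d}\ge cn^{-s/(2s+d)}$.

Suppose finally that $\kappa_{M^*}T>C_1$. Take $M^*$ sites, $\beta=0$ and independent standard normal noise. Let $\tilde\beta=A^{-1}G_0$ be the sitewise least squares fit. Given the $x_i$, its values are independent Gaussian vectors, with covariance $A^{-1}/n'$ at a site with $n'$ points. Thus $\|\tilde\beta\|^2\asymp\|\tilde\beta^1\|^2\asymp M^*/n$ with probability tending to one. By (\ref{eq:descent}) and the definition of $\kappa$, the quantity $\norm{G_b}_{A^{-1}}^2$ contracts by $1-c\lambda\kappa$ while both coefficients are active, and it never increases. Hence $\|\hat\beta-\tilde\beta\|^2\le Ce^{-cC_1}M^*/n$. For large $C_1$ we conclude that $\|\hat\beta^1\|^2\ge cM^*/n\ge cn^{-2s/(2s+d)}$. \qed

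\subsection{Proof to Theorem \ref{thm:variants}}
The proof of Theorem \ref{thm:sep} already covers (B3*) and (B4*). The proofs of Theorems \ref{thm:all} and \ref{thm:one} use the algorithm only through Theorem \ref{thm:sep}. They use (C3) only to apply Part 1 of Lemma \ref{lem:norms} and to find an admissible $\alpha>2s_j/(\chi d)$. Under (B4*), both requirements are met with $\alpha=3/2$ whenever $0<s_j\le\chi d/2$. \qed

\end{document}
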